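# A short proof of finite convergence for weakly sharp monotone nonsmooth variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Ansari and Qin proved finite termination of proximal point methods for monotone nonsmooth variational inequalities whose solution set is nonempty, closed, convex and weakly sharp. We derive their two termination theorems from a single estimate for the distance to the solution set. For step sizes bounded away from zero, the estimate shows that the inexact method terminates whenever the errors tend to zero, with no hypothesis on the differences of successive iterates. For the exact method it gives an optimal iteration bound, linear in the initial distance. We also give short proofs of their two characterizations of weak sharpness, under their hypotheses on the bifunction.

**Keywords:** Nonsmooth variational inequalities, Weak sharp solutions, Finite termination, Monotone bifunctions, Proximal point method.

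**MSC:** 49J40, 65K10, 90C33, 47J20

## 1. Introduction

Sharpness of a solution set can force an iterative method to reach that set after finitely many steps. For the proximal point method, results of this kind were obtained by Rockafellar [12] and Ferris [6]; see Burke and Ferris [5] for the theory of weak sharp minima. The theory was carried over to variational inequalities (see, e.g., [1, 7, 8]), to equilibrium problems [9, 11] and to nonsmooth variational inequalities [2].

The main result of Nguyen, Ansari and Qin [10, Theorems 4.1 and 4.2] is finite termination, with an iteration bound, for monotone nonsmooth variational inequalities with a weakly sharp solution set. They first treat the inexact method, assuming that $x_{n+1}-x_n\to\mathbf 0$. For the exact method they establish Fejér monotonicity, deduce that the steps tend to zero, and sum the squared step lengths. They then show that the first sufficiently short step ends at a solution, and count the steps before it. The same scheme appears in [1, Theorems 4.4 and 4.6] and in the later work [13, Section 5]. It is the simplest earlier proof that we know for this problem.

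We replace this scheme by one observation. If $X^*$ is the solution set, $\alpha$ its modulus of weak sharpness, $\gamma_n$ the step size and $e_n$ the error, then monotonicity gives

$$\operatorname{dist}(x_{n+1},X^*)\le\max\{0,\ \operatorname{dist}(x_n,X^*)+\|e_n\|-\alpha\gamma_n\}.$$

The proof consists of two chains of inequalities, and both termination theorems follow by iteration. The hypothesis $x_{n+1}-x_n\to\mathbf 0$ turns out to be unnecessary, and the iteration bound becomes optimal.

The device behind the estimate is not new. For exact proximal minimization of a convex function under a growth condition, the corresponding decrease of the distance is classical and is obtained by comparing the projections of two successive iterates; see Bertsekas [4, Section 5.1]. Our contribution is to observe that this comparison needs no objective function, tolerates errors, and replaces the whole termination argument of [10].

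Section 2 fixes the setting. Section 3 defines weak sharpness and shortens the proofs of the characterizations in [10, Theorems 3.1 and 3.2]. Section 4 proves the main result and uses nothing from Section 3 except Definition 3.1. Numbered references to [10] are to its preprint version.

## 2. Formulations and preliminaries

Throughout, $X$ is a nonempty closed convex subset of a real Hilbert space $H$, and $h:X\times H\to\mathbb R$ satisfies $h(x;\mathbf 0)=0$ for every $x\in X$. The *nonsmooth variational inequality problem* (NVIP) asks for a point $p\in X$ with

$$h(p;y-p)\ge0,\quad\text{for all }y\in X.\tag{2.1}$$

Its solution set $X^*$ is assumed to be nonempty, closed and convex. This is the standing assumption for the termination theorems of [10], and it is implicit in the use of projections and normal cones in [10, Section 3].

Write $P$ for the metric projection onto $X^*$, and put $\rho(x):=\operatorname{dist}(x,X^*)=\|x-P(x)\|$. For $p\in X^*$, set

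$$T_X(p):=\operatorname{cl}\bigcup_{\lambda>0}\frac{X-p}{\lambda},\qquad N_{X^*}(p):=\{d\in H:\langle d,q-p\rangle\le0\text{ for all }q\in X^*\}.$$

We use two textbook facts [3]: the mapping $P$ is nonexpansive, and for $x\in H$ and $p\in X^*$,

$$p=P(x)\iff x-p\in N_{X^*}(p).\tag{2.2}$$

In particular,

$$x-P(x)\in T_X(P(x))\cap N_{X^*}(P(x)),\quad\text{for all }x\in X.\tag{2.3}$$

**Definition 2.1.** The bifunction $h$ is

(a) *monotone* if $h(x;y-x)+h(y;x-y)\le0$ for all $x,y\in X$;

(b) *pseudomonotone⁺ on $X^*$* if, whenever $p\in X^*$, $z\in X$ and $h(p;z-p)\ge0$, one has $h(z;p-z)\le0$, and equality in the last inequality implies $h(z;d)=-h(p;-d)$ for all $d\in H$.

The remaining notions are needed only in Section 3.

**Definition 2.2.** A function $g:H\to\mathbb R$ is

(a) *positively homogeneous* if $g(td)=tg(d)$ for all $d$ and all $t\ge0$;

(b) *$[0,1]$-subhomogeneous* if $g(td)\le tg(d)$ for all $d$ and all $t\in[0,1]$;

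(c) *subadditive* if $g(d+d')\le g(d)+g(d')$ for all $d,d'$;

(d) *subodd* if $g(d)+g(-d)\ge0$ for all $d\ne\mathbf 0$.

Finally, $\Lambda(p)$ is the set of maximizers of $z\mapsto h(z;p-z)$ over $X$, and $f'(p;d)$ is the one-sided directional derivative of a function $f$.

## 3. Weak sharp solutions

**Definition 3.1** ([2]). The set $X^*$ is *weakly sharp with modulus* $\alpha>0$ if

$$h(p;d)\ge\alpha\|d\|,\quad\text{for all }p\in X^*\text{ and }d\in T_X(p)\cap N_{X^*}(p).$$

The following approximation is taken from the proofs in [1, 10], where it is combined with a separating hyperplane estimate. We shall not need that estimate.

**Lemma 3.1.** *Let $p\in X^*$ and $d\in T_X(p)\cap N_{X^*}(p)$. There are $x_k\in X$ and $t_k\in(0,1]$ such that*

$$x_k\to p,\qquad P(x_k)\to p,\qquad v_k:=\frac{x_k-P(x_k)}{t_k}\to d.$$

*Proof.* Choose $d_k\to d$ and $\lambda_k>0$ with $p+\lambda_kd_k\in X$. Put $t_k=\min\{\lambda_k,1/k\}$ and $x_k=p+t_kd_k$. Then $x_k\in X$ by convexity, $x_k\to p$, and $P(x_k)\to p$. By (2.2), $P(p+t_kd)=p$, so

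$$\|v_k-d_k\|=\frac{\|P(p+t_kd)-P(p+t_kd_k)\|}{t_k}\le\|d-d_k\|\to0.\qquad\square$$

### 3.1. The pseudomonotone⁺ case

In this subsection, $h$ is assumed to be pseudomonotone⁺ on $X^*$, and positively homogeneous, subadditive and continuous in its second argument. These hypotheses make $h(p;\cdot)$ linear at every solution $p$.

**Proposition 3.1.** *Under these hypotheses, there are a continuous linear functional $\ell$ and a number $c$ such that, for every $p\in X^*$, we have $X^*\subseteq\Lambda(p)$ and*

$$h(z;\cdot)=\ell,\qquad \ell(z)=c,\qquad\text{for all }z\in\Lambda(p).$$

*Proof.* Fix $p\in X^*$. By (2.1) and Definition 2.1(b), $h(z;p-z)\le0$ for all $z\in X$, with equality when $z\in X^*$. Hence

$$\Lambda(p)=\{z\in X:h(z;p-z)=0\}\supseteq X^*,$$

and $h(z;d)=-h(p;-d)$ for all $z\in\Lambda(p)$ and $d\in H$. The case $z=p$ shows that $\ell:=h(p;\cdot)$ is odd. Thus $h(z;\cdot)=\ell$ for all $z\in\Lambda(p)$.

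An odd subadditive function is additive, so $\ell$ is linear and continuous. For $z\in\Lambda(p)$, the equality $\ell(p-z)=0$ gives $\ell(z)=\ell(p)=:c$. Since $X^*\subseteq\Lambda(p)$, neither $\ell$ nor $c$ depends on $p$. $\square$

Call $f:H\to\mathbb R$ *admissible* if, for every $p\in X^*$, it is Lipschitz near $p$ and satisfies $f(p)=0$, $f'(p;\cdot)=h(p;\cdot)$ and $f(x)\ge h(z;x-z)$ for all $(z,x)\in\Lambda(p)\times H$. These are the conditions on $f$ in [10, Theorem 3.1], where "$x^*\in X$" is a misprint for "$x^*\in X^*$".

**Theorem 3.1.** *Under the hypotheses of this subsection, the following are equivalent for each $\alpha>0$:*

(a) *$X^*$ is weakly sharp with modulus $\alpha$.*

(b) *An admissible function exists, and $\alpha\rho(x)\le h(p;x-p)$ for all $p\in X^*$ and $x\in X$.*

(c) *Some admissible function $f$ satisfies $\alpha\rho\le f$ on $X$.*

*Proof.* By Proposition 3.1, the affine function $\ell-c$ is admissible, and $\ell(x)-c=h(p;x-p)$ for every $p\in X^*$.

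(a) ⇒ (b). By (2.3), $\alpha\rho(x)\le h(P(x);x-P(x))=\ell(x)-c=h(p;x-p)$.

(b) ⇒ (c). Take $f=\ell-c$.

(c) ⇒ (a). Let $x\in X$, $q=P(x)$ and $t\in(0,1]$. By (2.2), the point $q+t(x-q)\in X$ also projects onto $q$, so $\alpha t\|x-q\|\le f(q+t(x-q))$. Dividing by $t$ and letting $t\downarrow0$ gives

$$\alpha\|x-P(x)\|\le\ell(x-P(x)).$$

Given $p$ and $d$ as in Lemma 3.1, apply this at $x_k$ to get $\alpha\|v_k\|\le\ell(v_k)$. In the limit, $\alpha\|d\|\le\ell(d)=h(p;d)$. $\square$

### 3.2. The case without pseudomonotonicity⁺

Consider the conditions

$$h(P(x);x-P(x))\ge\alpha\rho(x),\quad\text{for all }x\in X,\tag{3.1}$$

$$-h(x;P(x)-x)\ge\alpha\rho(x),\quad\text{for all }x\in X.\tag{3.2}$$

Weak sharpness implies (3.1) by (2.3), and (3.1) implies (3.2) when $h$ is monotone. The converse is [10, Theorem 3.2].

**Theorem 3.2.** *Let $\alpha>0$, and let $h$ be upper semicontinuous on $X\times H$ and $[0,1]$-subhomogeneous in its second argument. Suppose that (3.1) holds, or that (3.2) holds and $h$ is subodd in its second argument. Then $X^*$ is weakly sharp with modulus $\alpha$.*

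*Proof.* Take $p,d,x_k,t_k,v_k$ as in Lemma 3.1. Put $w_k=P(x_k)$ in the first case and $w_k=x_k$ in the second. In either case $w_k\to p$ and

$$\alpha t_k\|v_k\|=\alpha\rho(x_k)\le h(w_k;t_kv_k)\le t_kh(w_k;v_k).$$

Divide by $t_k$. Upper semicontinuity then gives $\alpha\|d\|\le h(p;d)$. $\square$

## 4. Finite termination of proximal point methods

Given $x_1\in H$, step sizes $\gamma_n>0$ and errors $e_n\in H$, the *inexact proximal point method* selects $x_{n+1}\in X$ with

$$h(x_{n+1};y-x_{n+1})+\frac1{\gamma_n}\langle y-x_{n+1},\,x_{n+1}-x_n+e_n\rangle\ge0,\quad\text{for all }y\in X.\tag{4.1}$$

The method is *exact* when every $e_n=\mathbf 0$. As in the termination theorems of [10], the iterates are assumed to exist.

**Lemma 4.1.** *Let $h$ be monotone and $X^*$ weakly sharp with modulus $\alpha$. Every sequence satisfying (4.1) obeys*

$$\rho(x_{n+1})\le\max\{0,\ \rho(x_n)+\|e_n\|-\alpha\gamma_n\}.\tag{4.2}$$

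*Proof.* Put $p=P(x_{n+1})$ and $d=x_{n+1}-p$. Then $\|d\|=\rho(x_{n+1})$, and $d\in T_X(p)\cap N_{X^*}(p)$ by (2.3). Weak sharpness, monotonicity and (4.1) with $y=p$ give, in that order,

$$\alpha\gamma_n\|d\|\le\gamma_nh(p;d)\le-\gamma_nh(x_{n+1};-d)\le\langle d,\,x_n-e_n-x_{n+1}\rangle.$$

Add $\|d\|^2=\langle d,x_{n+1}-p\rangle$ and use $\langle d,P(x_n)-p\rangle\le0$:

$$\|d\|\bigl(\|d\|+\alpha\gamma_n\bigr)\le\langle d,\,x_n-e_n-p\rangle\le\langle d,\,x_n-e_n-P(x_n)\rangle\le\|d\|\bigl(\rho(x_n)+\|e_n\|\bigr).$$

Either $d=\mathbf 0$, or we may divide by $\|d\|$. In both cases (4.2) follows. $\square$

**Theorem 4.1.** *Let $h$ be monotone, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (4.1). Suppose that*

$$\liminf_{n\to\infty}\,(\alpha\gamma_n-\|e_n\|)>0,\tag{4.3}$$

*as is the case when $\liminf_{n\to\infty}\gamma_n>0$ and $\|e_n\|\to0$. Then $x_n\in X^*$ for all sufficiently large $n$.*

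*Proof.* Choose $\delta>0$ and $m$ with $\alpha\gamma_n-\|e_n\|\ge\delta$ for $n\ge m$. Iterating (4.2) gives

$$\rho(x_{m+k})\le\max\{0,\ \rho(x_m)-k\delta\},\qquad k\ge0.\tag{4.4}$$

The right side vanishes for all $k\ge\rho(x_m)/\delta$. $\square$

**Theorem 4.2.** *Let $h$ be monotone, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ be generated by the exact method with $\gamma_n\ge\gamma>0$. Put*

$$\kappa:=\left\lceil\frac{\operatorname{dist}(x_1,X^*)}{\gamma\alpha}\right\rceil.$$

*Then $x_{\kappa+1}\in X^*$ and $x_n=x_{\kappa+1}$ for all $n\ge\kappa+1$. Moreover,*

$$\kappa\le\frac{\operatorname{dist}(x_1,X^*)^2}{\gamma^2\alpha^2}+1.\tag{4.5}$$

*Proof.* Inequality (4.4) holds with $m=1$ and $\delta=\gamma\alpha$, so $x_n\in X^*$ for all $n\ge\kappa+1$. For such $n$, (4.1) with $y=x_n$, monotonicity and (2.1) give

$$\|x_{n+1}-x_n\|^2\le\gamma_nh(x_{n+1};x_n-x_{n+1})\le-\gamma_nh(x_n;x_{n+1}-x_n)\le0.$$

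Finally, (4.5) holds because $\lceil s\rceil\le s^2+1$ for every $s\ge0$. $\square$

**Remark 4.1.** Theorem 4.1 contains [10, Theorem 4.1] and removes its hypothesis $x_{n+1}-x_n\to\mathbf 0$.

Estimate (4.5) is the bound that the proof of [10, Theorem 4.2] establishes, and it agrees with [1, Theorem 4.6]. In formula (4.7) of the preprint [10], the distance is printed without the square. When $\gamma\alpha\le1$, that version also follows from Theorem 4.2, since $\kappa\le\rho(x_1)/(\gamma\alpha)+1$. It is false in general, as Example 4.1 shows.

**Remark 4.2.** Lemma 4.1 uses monotonicity and weak sharpness only through (3.2), which is the linear conditioning property of [9, 11]. Hence Lemma 4.1 and Theorem 4.1 remain true with (3.2) in place of those two hypotheses.

We close by showing that the number $\kappa$ and the threshold in (4.3) are optimal.

**Example 4.1.** Let $H=\mathbb R$, $X=[0,\infty)$ and $h(x;d)=\alpha d$ with $\alpha>0$. Then $h$ is monotone, and $X^*=\{0\}$ is weakly sharp with modulus $\alpha$. For $x_1>0$ and $\gamma_n=\gamma$, method (4.1) reads

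$$x_{n+1}=\max\{0,\ x_n-e_n-\gamma\alpha\}.$$

The exact method therefore needs precisely $\lceil x_1/(\gamma\alpha)\rceil$ iterations. For $\alpha=10$, $\gamma=1$ and $x_1=100$ it needs ten, whereas the unsquared formula in [10] would allow at most three.

If instead $e_n=-\gamma\alpha$ for all $n$, then $x_n=x_1\notin X^*$ for all $n$. Thus "$>0$" in (4.3) cannot be weakened to "$\ge0$".
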